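\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}

\title{Worst-case bias of multi-step Set Membership noise bound estimates,\\ up to a polynomial factor, for linear systems\\ of given order and pole radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauricella and Fagiano showed that the optimal worst-case error of a $p$-step predictor of a stable linear system tends to the measurement noise bound as $p\to\infty$. We determine, within a factor $O(n^6)$, the largest excess of this error over the noise bound among single-input single-output systems of order $n$ with poles of modulus at most $\rho$ and unrestricted signal amplitude. The result holds for every $\rho>0$, every horizon $p$ and every predictor order $o\ge n$. For fixed $\rho<1$, fixed $o/n<(1+\rho)/(1-\rho)$ and $n\to\infty$, it gives the exact value of $p/n$ at which the excess turns from exponentially large to exponentially small. For $\rho<1$ and bounded output amplitude, the condition $o\ge n$ can be dropped, and the asymptotic threshold is $o+p=n(1+\rho)/(1-\rho)$.
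\end{abstract}

\section{Problem formulation}

We study the discrete time system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad z(k)=Cx(k),\qquad y(k)=z(k)+d(k),
\end{equation}
whose input $u$, output $z$ and measurement $y$ are real scalars.

\begin{assumption}[System class]\label{as:sys}
The state has dimension $n$, and the eigenvalues of $A$ have modulus at most $\rho$, where $\rho>0$.
\end{assumption}

\begin{assumption}[Disturbance]\label{as:d}
The admissible disturbances are all the sequences with $|d(k)|\le\bar d_0$, where $\bar d_0>0$.
\end{assumption}

Fix a predictor order $o\ge1$ and a horizon $p\ge1$, and put $m\doteq o+p-1$. We place the time origin at the oldest sample used by the predictor. The regressor and the target are then
\[
\varphi_p\doteq[\,y(o-1)\ \cdots\ y(0)\ \ u(m-1)\ \cdots\ u(0)\,]^\top,\qquad y_p\doteq y(m).
\]
They are determined by the disturbance and by the \emph{window} $(x(0),u(0),\dots,u(m-1))$.

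\begin{assumption}[Experiment]\label{as:T}
The windows that can occur form a non-empty compact set $\mathscr T$.
\end{assumption}

For $\rho<1$, the main example is the \emph{full experiment of amplitude $\bar u>0$}. It consists of the windows of all bounded trajectories on $\mathbb Z$ with $|u(k)|\le\bar u$.

Let $\mathscr V_p$ be the set of pairs $(\varphi_p,y_p)$ generated by $\mathscr T$ and by the admissible disturbances. Given a guess $\bar d\ge0$ of the disturbance bound, define
\begin{equation}\label{eq:lambda}
\lambda_p\doteq\inf_{\theta\in\mathbb R^{2o+p-1}}\ \max_{(\varphi_p,y_p)\in\mathscr V_p}|y_p-\varphi_p^\top\theta|-\bar d,
\qquad
\delta_p\doteq\lambda_p-(\bar d_0-\bar d).
\end{equation}
This is the quantity $\lambda_p$ of \cite{LF18}, where a very large compact set stands in for the parameter space. The method of \cite{LF18,LF20} estimates $\bar d_0$ through $\lambda_p+\bar d$, so we call $\delta_p$ the \emph{bias}. It does not depend on $\bar d$, and it is the error that remains with unlimited data. Its relative worst case is
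\[
\mathcal B=\mathcal B(n,o,p,\rho)\doteq\sup\ \delta_p/\bar d_0,
\]
where the supremum runs over the systems and experiments allowed by Assumptions \ref{as:sys}--\ref{as:T}.

\begin{problem}
Knowing only $n$ and $\rho$:
\begin{itemize}
\item[a)] find matching upper and lower bounds on $\mathcal B$ for finite $o$ and $p$;
\item[b)] find the pairs $(o,p)$ for which the bias is guaranteed to be small, with and without a bound on the output amplitude.
\end{itemize}
\end{problem}

\section{Bias of the multi-step Set Membership error bound}

\subsection{Preliminary results}

For a finite data set contained in $\mathscr V_p$, let $\underline\lambda_p$ be the least $\lambda\ge0$ for which some $\theta$ satisfies $|y_p-\varphi_p^\top\theta|\le\lambda+\bar d$ on the data. This linear program was introduced in \cite{TFFS}. Theorem 1 of \cite{LF18} concerns a minimal, asymptotically stable system and an order $o\ge n$. Its first claim is that $\delta_p\to0$ as $p\to\infty$. Its other two claims describe the convergence of $\underline\lambda_p$ as the data fill $\mathscr V_p$.

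We improve the first claim. The rate available from \cite{LF18} and from its journal version \cite{LF20} is
\begin{equation}\label{eq:old}
\delta_p\le\bar d_0\|\theta^0_{p,z}\|_1\le n\,\bar d_0L_z\,\rho^{p+1}.
\end{equation}
Here $\theta^0_{p,z}$ holds the output coefficients of the exact $p$-step predictor of order $n$, and $L_z$ is the constant in an assumed decay bound on them. This constant depends on the unknown system, so \eqref{eq:old} does not say which horizon is long enough. The bound also does not improve with $o$.

We will reduce the problem to the extrapolation of a linear recurrent sequence from $o$ consecutive values. For $o=n$ and $\rho=1$ this is Tur\'an's first main theorem, whose best constant was found by Makai \cite{Mak} and de Bruijn \cite{dB}. Longer ranges were studied by Hal\'asz \cite{Hal}; see also \cite{Erd}. For undamped exponential sums observed on a continuous interval, Zhang \cite{Zha} recently found the growth exponent up to a constant factor. He also showed that colliding frequencies are extremal for an exponentially weighted norm on a half-line. To locate the horizon at which damping overcomes noise amplification, we need the exact exponent, for a finite number of samples and for $\rho<1$.

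\subsection{New results on the worst-case bias}

For $o\ge n$ define
\begin{equation}\label{eq:Lambda}
\Lambda\doteq\min_{p\le k_1<\dots<k_n\le m}\ \sum_{i=1}^n\rho^{k_i}\prod_{j\ne i}\frac{k_j}{|k_j-k_i|},
\end{equation}
where the $k_i$ are integers. To estimate this minimum explicitly, put
\[
a\doteq\max\Big\{\frac no,\frac{|1-\rho|}{1+\rho}\Big\},\qquad
c\doteq\frac{(1-a^2)(1+\rho)^2}{\rho}\in[0,4],\qquad
\xi(q)\doteq\sqrt{1-\frac{cq}{(1+q)^2}},
\]
where $q\in\mathbb C$ and $\operatorname{Re}\xi\ge0$. Then set
\begin{equation}\label{eq:w}
w_*(q)\doteq\Big(\frac{|1+q|}{\sqrt c}\Big)^{o-n}\Big(\frac{|q-\rho|}{1+\rho}\Big)^n\frac{|1+\xi(q)|^o}{|a+\xi(q)|^n},
\qquad
\mathcal E\doteq\inf_{R>\rho}\frac{R^m\min\{1,R\}}{w_*(R)}.
\end{equation}
The first factor of $w_*$ is read as $1$ when $o=n$, and $w_*(-1)\doteq1$. Computing $\mathcal E$ takes a minimization in one real variable.

\begin{theorem}\label{th:main}
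There is an absolute constant $K$ such that, under Assumptions \ref{as:sys}--\ref{as:T}, the following hold for all $\rho>0$, $o\ge n$ and $p\ge1$.
\begin{enumerate}
\item[1)] $0\le\lambda_p-(\bar d_0-\bar d)\le K\min\{o,n^2\}^3\,\Lambda\,\bar d_0$.
\item[2)] Let $(A,C)$ be observable, with characteristic polynomial $(q-\rho)^n$. If $\mathscr T$ contains the zero-input windows with $x(0)$ in a sufficiently large ball about the origin, then $\lambda_p-(\bar d_0-\bar d)=\Lambda\,\bar d_0$. For $\rho<1$ and $(A,B)$ reachable, every full experiment of sufficiently large amplitude has this property.
\item[3)] $\mathcal E/(200\,m)\le\Lambda\le\mathcal B\le5\,o^2\,\mathcal E$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the appendix.\end{proof}

In particular $\Lambda\le\mathcal B\le Kn^6\Lambda$. A single repeated pole is thus the worst case, up to a factor that does not depend on $o$, $p$ or $\rho$.

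For $\rho<1$, claim 3) yields a sharp threshold. Put
\[
\tau\doteq\frac{1+\rho}{1-\rho},\qquad\omega\doteq\frac on,\qquad
I(R)\doteq\frac1n\log\frac{R^o}{w_*(R)},\qquad
p_\star\doteq\inf_{\rho<R<1}\frac{I(R)}{\log(1/R)}.
\]
The function $I$ and the number $p_\star$ depend only on $\rho$ and $\omega$.

\begin{corollary}\label{co:thr}
Fix $\rho,\varepsilon\in(0,1)$ and a rational $\omega\ge1$, and let $n\to\infty$ with $o=\omega n$.
\begin{enumerate}
\item[1)] If $\omega<\tau$, then $p_\star>\tau-\omega$. Moreover, $\mathcal B\to\infty$ for $1\le p\le(1-\varepsilon)p_\star n$, and $\mathcal B\to0$ for $p\ge(1+\varepsilon)p_\star n$.
\item[2)] If $\omega>\tau$, then $\mathcal B\to0$ for all $p\ge1$.
\end{enumerate}
The growth and the decay are at least exponential in $n$, uniformly over the stated ranges of $p$.
\end{corollary}
\begin{proof}Given in the appendix.\end{proof}

The experiments behind these lower bounds may have outputs far larger than the disturbance. A bound on the output moves the threshold and makes the condition $o\ge n$ unnecessary. Write
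\[
b(q)\doteq\frac{q-\rho}{1-\rho q}.
\]

\begin{theorem}\label{th:amp}
Let $\rho<1$ and $\bar z>0$. Let $\bar\delta$ be the supremum of $\delta_p$, under Assumptions \ref{as:sys}--\ref{as:d} and the full experiment of amplitude $\bar u$, over the systems with $\bar u\sum_{j\ge0}|CA^jB|\le\bar z$.
\begin{enumerate}
\item[1)] For all $o,p\ge1$ and $R\in(\rho,1)$,
\[
\bar\delta\le\bar z\,\min\Big\{1,\frac{R^{o+p}}{(1-R)\,b(R)^n}\Big\}.
\]
\item[2)] Fix $\rho,\bar u,\bar z,\bar d_0$ and $\varepsilon\in(0,1)$. Let $n\to\infty$, with $o,p\ge1$ depending on $n$ in any way. If $o+p\ge(1+\varepsilon)\tau n$, then $\bar\delta\to0$ exponentially. If $o+p\le(1-\varepsilon)\tau n$, then $\liminf\bar\delta\ge\min\{\bar z,\bar d_0\}$; if in addition $p\ge\varepsilon n$, then $\bar\delta\to\bar z$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the appendix.\end{proof}

Claim 1) of Theorem \ref{th:amp} is a standard Blaschke product estimate, of the kind used for matrix powers in \cite{SRW}. The index $\tau n$ is a known transition point for the Taylor coefficients of $b^n$ \cite{BFZ}. The new part of Theorem \ref{th:amp} is the matching lower bound on the bias.

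\begin{remark}[On the factor $n^6$]
We do not claim that the exponent $6$ is optimal, but it cannot be replaced by a number below $1/2$. Take $n$ even, $\rho=p=1$ and $o=4n^2$. Markov's inequality on $[0,o]$ and \eqref{eq:dual} below give $\Lambda\le2$. Following Erd\H os and R\'enyi \cite{ER}, draw independent uniform angles $\phi_1,\dots,\phi_{n/2}$. By Hoeffding's inequality and a union bound, some draw satisfies $|\sum_i\cos k\phi_i|\le\sqrt{n\log(4o)}$ for $1\le k\le o$. Applying \eqref{eq:zero} below to a multiple of the free response $z(m-k)=\sum_i\cos k\phi_i$ gives $\mathcal B\ge\frac12\sqrt{n/\log(16n^2)}$.
\end{remark}

\subsection{Consequences for the estimation of disturbance bound, order, and decay rate}

Take $\bar d=0$ and $o\ge n$. Every data set satisfies $\underline\lambda_p\le\lambda_p$, so Theorem \ref{th:main} gives
\begin{equation}\label{eq:cert}
\frac{\underline\lambda_p}{1+5o^2\mathcal E}\le\bar d_0\le\lambda_p .
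\end{equation}
The left side can be computed from the data, $n$ and $\rho$. This form is the one suited to numerical use, since our constant $K$ is large.

The right side of \eqref{eq:cert} is the limit of $\underline\lambda_p$ for dense data, also without a compact parameter set. Indeed, $\max_{v\in\mathscr V_p}|v^\top\eta|$ is a norm in $\eta$ on the span of $\mathscr V_p$. On an $\epsilon$-dense subset of $\mathscr V_p$, the maximum is therefore at least $1-c_0\epsilon$ times this norm, with $c_0$ depending only on $\mathscr V_p$. Taking for $\eta$ the projection of $(-\theta,1)$ gives $\underline\lambda_p\ge(1-c_0\epsilon)\lambda_p$.

Corollary \ref{co:thr} quantifies the exchange between predictor order and horizon. Take $\rho=0.96$, as in the example of \cite{LF18}, so that $\tau=49$. For $o=n$ we have $I(R)=\log\big(R(1+\rho)/(R-\rho)\big)$ and $p_\star\approx166$. For large $n$, a predictor of minimal order thus needs a horizon of about $166\,n$ in the worst case. With a fixed ratio $o/n>49$, one step is enough.

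\begin{remark}[Three corrections to \cite{LF18}]
First, Corollary 1 of \cite{LF18} states the first relation in \eqref{eq:old} as an equality. For $n=1$, $A=\rho<1$ and $o=2$, however, \eqref{eq:kappa} below gives $\delta_p\le\bar d_0\rho^{p+1}$, while $\|\theta^0_{p,z}\|_1=\rho^p$.

Second, Remark 3 of \cite{LF18} asserts that the bias has a non-zero limit when $o<n$. By Theorem \ref{th:amp}, it tends to zero for every stable system and every $o\ge1$. The limit therefore does not reveal the system order.

Third, for fixed $n$, $o$ and $\rho$, \eqref{eq:Lambda} shows that $\Lambda/(p^{n-1}\rho^p)$ has a positive limit as $p\to\infty$. For the system of claim 2) of Theorem \ref{th:main} with $n\ge2$, no constant $L_z$ makes \eqref{eq:old} valid with $\rho$ equal to the spectral radius.
\end{remark}

\section{Conclusions}

For $o\ge n$, the worst-case bias of the multi-step Set Membership error bound is given by \eqref{eq:Lambda} within a factor $O(n^6)$, and by \eqref{eq:w} within a factor polynomial in $o+p$. For a fixed pole radius $\rho<1$ and large order, we located the threshold beyond which the bias is guaranteed to be small, both with and without an amplitude bound. These results concern the bias only, and give no rate in the number of data. The best exponent of $n$ in Theorem \ref{th:main} lies between $1/2$ and $6$, and we have not determined it.

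\appendix
\section*{Appendix}

We use the maximum principle and the removability of isolated singularities for subharmonic functions that are bounded above \cite{Ran}. We also use Markov's inequality: on an interval of length $l$, a real polynomial $U$ of degree at most $k$ satisfies $\|U'\|_\infty\le2k^2\|U\|_\infty/l$.

Several devices below have classical precedents. The function $\log w_*$ is an extremal function of weighted potential theory \cite{ST}. Averaging its rotations is a fractional form of multiplying rotated polynomials with a prescribed zero, which goes back to Hal\'asz \cite{Hal}. The operation $\sharp$ is an elementary relative of circular symmetrization \cite{Bae}. The passage from a grid to an interval follows \cite{EZ}.

\subsection*{Proof of Theorem \ref{th:main}}

Split $\theta$ into output coefficients $\alpha$ and input coefficients $\beta$. The values $d(0),\dots,d(o-1),d(m)$ can be chosen independently of each other and of the window. Hence
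\begin{equation}\label{eq:bias}
\delta_p=\inf_{\alpha,\beta}\Big\{\bar d_0\|\alpha\|_1+\max_{\mathscr T}\Big|z(m)-\sum_{j<o}\alpha_jz(j)-\sum_{j<m}\beta_ju(j)\Big|\Big\}\ge0 .
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:zero}
\delta_p\ge|z(m)|\quad\text{for each zero-input window in $\mathscr T$ with }\max_{0\le j<o}|z(j)|\le\bar d_0 .
\end{equation}
Both facts hold for every $o\ge1$.

Now let $o\ge n$. By the Cayley--Hamilton theorem, $(CA^jx)_{0\le j<o}\mapsto CA^mx$ is a well-defined linear functional on a subspace of $(\mathbb R^o,\|\cdot\|_\infty)$. Let $\kappa$ be its norm. The Hahn--Banach theorem gives $\alpha$ with $\|\alpha\|_1=\kappa$ and $CA^m=\sum_j\alpha_jCA^j$. Choosing $\beta$ to cancel the forced response in \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:kappa}
\delta_p\le\kappa\,\bar d_0 .
\end{equation}

Let $W=W(n,o,p,\rho)$ be the supremum of $|f(m)|$ over the complex sequences $(f(j))_{j\ge0}$ such that:
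\begin{itemize}
\item $|f(j)|\le1$ for $0\le j<o$;
\item $f$ satisfies a linear recurrence with characteristic polynomial $\chi(q)=\prod_{i=1}^n(q-\mu_i)$, where $|\mu_i|\le\rho$.
\end{itemize}
Then $\kappa\le W$, and so $\mathcal B\le W$. The next four lemmas bound $W$.

Let $\mathcal W$ be the class of continuous functions $w:\mathbb C\to[0,\infty)$ such that $\log w$ is subharmonic,
\[
w(q)\le\max\{1,|q|\}^o\quad\text{on }\mathbb C,\qquad\text{and}\qquad w(q)=O(|q-\rho|^n)\quad\text{as }q\to\rho .
\]

Suppose that $v\ge0$ is continuous, $\log v$ is subharmonic and $v(\bar q)=v(q)$. Define
\[
v^\sharp(re^{\ii\vartheta})\doteq\max_{|\phi|\le|\vartheta|}v(re^{\ii\phi}),\qquad|\vartheta|\le\pi .
\]
This function is continuous, and $\log v^\sharp$ is subharmonic. To check the latter, fix $q_0$. If $v^\sharp(q_0)=v(q_0)$, the sub-mean inequality at $q_0$ follows from $v^\sharp\ge v$. Otherwise $v^\sharp(q_0)=v(\zeta q_0)$ with $|\zeta|=1$ and $|\arg(\zeta q_0)|<|\arg q_0|$. Then $v^\sharp(q)\ge v(\zeta q)$ near $q_0$, with equality at $q_0$, which gives the sub-mean inequality on small circles. The operation $\sharp$ preserves radial upper bounds. It also preserves the order of vanishing at $\rho$, because $|re^{\ii\phi}-\rho|$ increases with $|\phi|$.

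\begin{lemma}\label{le:w}
The function $w_*$ is the largest element of $\mathcal W$, and $w_*(q)\ge w_*(|q|)$. The function $v_*\doteq\log w_*-n\log|q-\rho|$ is finite, continuous and subharmonic on $\mathbb C$.
\end{lemma}

\begin{proof}
If $o=n$, then $w_*=(|q-\rho|/(1+\rho))^n\in\mathcal W$ and $v_*$ is constant. For $w\in\mathcal W$, the function $\log(w/w_*)$ extends to a subharmonic function on $\mathbb C$ that is bounded above. It is therefore constant, and it is non-positive at $q=-1$.

Let $o>n$, so that $0<a<1$ and $c>0$. Put $\Gamma\doteq\{q:|q|=1,\ |1+q|^2\le c\}$. We have $\rho\notin\Gamma$, since $c<4$ when $\rho=1$. The number $\xi^2$ is real and non-positive exactly on $\Gamma\setminus\{-1\}$. Off $\Gamma$, therefore, $\xi$ is holomorphic with positive real part and $v_*$ is harmonic. On $\Gamma$ the sign of $\xi$ does not affect \eqref{eq:w}, and $|1+q||\xi|\to\sqrt c$ as $q\to-1$. Thus $v_*$ is finite and continuous. Also, $w_*(q)/|q|^o$ has a positive limit at infinity.

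On the unit circle,
\[
1-\xi^2=\frac{c}{|1+q|^2},\qquad a^2-\xi^2=\frac{c\,|q-\rho|^2}{(1+\rho)^2|1+q|^2}.
\]
Substituting in \eqref{eq:w} shows that $\log w_*=\psi(\xi)$ there, where
\[
\psi(\xi)\doteq\frac o2\log\Big|\frac{1+\xi}{1-\xi}\Big|-\frac n2\log\Big|\frac{a+\xi}{a-\xi}\Big| .
\]
On $\Gamma$, $\xi$ is imaginary and $w_*=1$. The rest of the circle is non-empty only if $c<4$, which forces $a=n/o$. On that part $0<\xi\le a$, and strict convexity of $\artanh$ gives
\begin{equation}\label{eq:gap}
\log w_*=o\,\big(\artanh\xi-a\artanh(\xi/a)\big)<0 .
\end{equation}

Next take a point of $\Gamma$ with $\xi=\ii\eta$ and $0<|\eta|<\infty$. Near it, the two holomorphic square roots, inserted in the formula for $\log w_*$, give two harmonic functions. The value for $\xi$ minus the value for $-\xi$ is $2\psi(\xi)$. The function $\psi$ vanishes on the imaginary axis, and its derivative in the real direction at $\ii\eta$ is
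\[
\frac{o}{1+\eta^2}-\frac{na}{a^2+\eta^2}=\frac{a(oa-n)+\eta^2(o-na)}{(1+\eta^2)(a^2+\eta^2)}>0 .
\]
So $\log w_*$ is locally the maximum of the two harmonic functions, and is subharmonic. At most three points of $\Gamma$ remain, and they are removable by continuity. Hence $v_*$ and $\log w_*$ are subharmonic on $\mathbb C$. Since $w_*\le1$ on the unit circle, the maximum principle inside and outside it gives $w_*\in\mathcal W$.

For $w\in\mathcal W$, the function $\log(w/w_*)$ is subharmonic off $\Gamma\cup\{\rho\}$, bounded above near $\rho$ and $\infty$, and non-positive on $\Gamma$. Thus $w\le w_*$.

Finally, for all $o\ge n$ we have $w_*^\sharp\in\mathcal W$. Therefore $w_*(q)\ge w_*^\sharp(q)\ge w_*(|q|)$.
\end{proof}

\begin{lemma}\label{le:up}
For every $R>\rho$,
\[
W\le5o^2R^m\min\{1,R\}\,\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{w_*(Re^{\ii\vartheta})}.
\]
In particular, $W\le5o^2\mathcal E$.
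\end{lemma}

\begin{proof}
Take $f$ and $\chi$ as in the definition of $W$. We first move the zero of $w_*$ to the zeros of $\chi$. Let $\sigma_i$ be the harmonic measure of the unit disc at $\mu_i/\rho$, or the point mass there if $|\mu_i|=\rho$. Put $\sigma\doteq\frac1n\sum_i\sigma_i$ and
\[
\hat v(q)\doteq\int v_*(\bar\zeta q)\,d\sigma(\zeta),\qquad\hat w\doteq|\chi|\,e^{\hat v}.
\]
The function $\hat v$ is continuous and subharmonic. The function $\zeta\mapsto\log|q-\rho\zeta|$ is subharmonic, and it is harmonic near the closed unit disc if $|q|>\rho$. Hence $\log|q-\mu_i|\le\int\log|\bar\zeta q-\rho|\,d\sigma_i(\zeta)$, with equality for $|q|>\rho$. Summing over $i$ gives
\[
\log\hat w(q)\le\int\log w_*(\bar\zeta q)\,d\sigma(\zeta),\quad\text{with equality for }|q|>\rho .
\]
It follows that $\hat w(q)\le\max\{1,|q|\}^o$. By Jensen's inequality and rotation invariance,
\begin{equation}\label{eq:jensen}
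\int_{-\pi}^\pi\frac{d\vartheta}{\hat w(Re^{\ii\vartheta})}\le\int_{-\pi}^\pi\frac{d\vartheta}{w_*(Re^{\ii\vartheta})}.
\end{equation}

Let $F(q)\doteq\sum_{j\ge0}f(j)q^{-j-1}$ and $F_0(q)\doteq\sum_{0\le j<o}f(j)q^{-j-1}$. The recurrence says that $\chi F$ is a polynomial, so $F$ extends to a rational function. Define
\[
M_1(r)\doteq\max_{|q|=r}|\chi F|\,e^{\hat v},\qquad M_2(r)\doteq\max_{|q|=r}|\chi F-\chi F_0|\,e^{\hat v}.
\]
The function $|\chi F|e^{\hat v}$ is subharmonic on $\mathbb C$, so $M_1$ is non-decreasing. The function $|q||\chi F-\chi F_0|e^{\hat v}$ is subharmonic for $q\ne0$. It is bounded at infinity, because $F-F_0=O(|q|^{-o-1})$. So $rM_2(r)$ is non-increasing. For $|q|=r\ge1$ we have $|F_0|\le o/r$, whence $|M_1(r)-M_2(r)|\le o\,r^{o-1}$.

With $r=1+1/o$, these three facts give
\[
M_1(1)\le M_1(r)\le M_2(1)/r+o\,r^{o-1},\qquad M_2(1)\le M_1(1)+o .
\]
Solving, $M_1(1)\le o^2(1+r^o)$ and $M_2(1)\le o^2(r+r^o)$. Both are at most $5o^2$. Thus $M_1(R)\le5o^2$ if $R\le1$, and $M_2(R)\le5o^2/R$ if $R\ge1$.

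Since $m\ge o$,
\[
f(m)=\frac1{2\pi\ii}\oint_{|q|=R}q^mF\,dq=\frac1{2\pi\ii}\oint_{|q|=R}q^m(F-F_0)\,dq .
\]
Use $|F|\le M_1(R)/\hat w$ when $R\le1$, and $|F-F_0|\le M_2(R)/\hat w$ when $R\ge1$. Together with \eqref{eq:jensen}, this proves the first assertion. The second follows from $w_*(Re^{\ii\vartheta})\ge w_*(R)$.
\end{proof}

\begin{lemma}\label{le:nodes}
We have $\mathcal E\le200\,m\Lambda$ and $W\le7000\,o^3\Lambda$.
\end{lemma}

\begin{proof}
Let $k_1,\dots,k_n$ attain \eqref{eq:Lambda}. Put
\[
\ell_i\doteq\prod_{j\ne i}\frac{k_j}{k_j-k_i},\qquad g(t)\doteq\sum_i\ell_ik_ie^{-k_it}.
\]
By partial fractions, the Laplace transform of $g$ at $q$ is $\prod_ik_i/(q+k_i)$. So on $t>0$, $g$ is the density of a sum of independent exponential variables with rates $k_i$. Writing the convolution as an integral over a simplex gives
\begin{equation}\label{eq:spline}
g(t)=t^{n-1}\int_{[p,m]}e^{-kt}\,d\nu(k)
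\end{equation}
for a finite positive measure $\nu$. Both sides are entire, so \eqref{eq:spline} holds for complex $t$.

The sum has mean $\bar t=\sum_i1/k_i$ and standard deviation
\[
s=\Big(\sum_ik_i^{-2}\Big)^{1/2}\le\min\{\bar t,\ 1.3,\ \sqrt n/p\}.
\]
By Cantelli's inequality, it lies in $[\bar t-s/2,\bar t+3s]$ with probability at least $1-\frac45-\frac1{10}=\frac1{10}$. We can therefore fix $t$ with
\begin{equation}\label{eq:t}
s/2\le t\le4n/p,\qquad g(t)\ge1/(35s).
\end{equation}

The real polynomial $H(q)\doteq\sum_i\ell_ik_i\rho^{k_i}q^{m-k_i}$ satisfies $H(\rho e^\zeta)=(\rho e^\zeta)^mg(\zeta)$. By \eqref{eq:spline}, it vanishes to order $n-1$ at $\rho$. Also $|H(q)|\le m\Lambda\max\{1,|q|\}^{o-1}$. Hence
\[
\frac{|q-\rho|\,|H|^\sharp(q)}{(1+\rho)\,m\Lambda}
\]
belongs to $\mathcal W$, and by Lemma \ref{le:w} it is at most $w_*$. Put $R\doteq\rho e^t$ and $G(\vartheta)\doteq\max_{|\phi|\le|\vartheta|}|g(t+\ii\phi)|$. Since $1+\rho\le2\max\{1,R\}$, we obtain
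\begin{equation}\label{eq:point}
\frac{R^m\min\{1,R\}}{w_*(Re^{\ii\vartheta})}\le\frac{2m\Lambda}{|e^{\ii\vartheta}-e^{-t}|\,G(\vartheta)},\qquad|\vartheta|\le\pi .
\end{equation}
As $s\le1.3$, we have $1-e^{-t}\ge1-e^{-s/2}\ge0.35\,s$. Taking $\vartheta=0$ and using \eqref{eq:t} gives $\mathcal E\le200\,m\Lambda$.

We turn to the second assertion. If $p\le o$, then $m\le2o$, and Lemma \ref{le:up} gives $W\le2000\,o^3\Lambda$. If $n=1$, then directly $W=\Lambda=\min\{\rho^p,\rho^m\}$.

Let $p>o$ and $n\ge2$. Then $t\le4$, so
\[
|e^{\ii\vartheta}-e^{-t}|\ge\max\{t/5,|\vartheta|/\pi\}\ge|t+\ii\vartheta|/8 .
\]
For $|\vartheta|\le1/o$ and $k\in[p,m]$, the phase $k\vartheta$ is within $1/2$ of $(p+m)\vartheta/2$. Thus \eqref{eq:spline} gives $G(\vartheta)\ge g(t)|t+\ii\vartheta|/(2t)$. For the other angles we use $G(\vartheta)\ge g(t)$. It follows that
\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{g(t)\,d\vartheta}{|e^{\ii\vartheta}-e^{-t}|\,G(\vartheta)}
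\le\frac{16}{2\pi}\int_{\mathbb R}\frac{t\,d\vartheta}{t^2+\vartheta^2}+\int_{1/o}^\pi\frac{d\vartheta}\vartheta
=8+\log(\pi o)\le10\sqrt o .
\]
Moreover $m/g(t)\le70\,ps\le70\sqrt o$. Lemma \ref{le:up} and \eqref{eq:point} now give
\[
W\le5o^2\cdot2\Lambda\cdot70\sqrt o\cdot10\sqrt o=7000\,o^3\Lambda .\qedhere
\]
\end{proof}

We next need the dual form of \eqref{eq:Lambda}:
\begin{equation}\label{eq:dual}
\Lambda=\max\{|P(0)|:\ P\text{ a real polynomial},\ \deg P<n,\ |P(k)|\le\rho^k\text{ for }k=p,\dots,m\}.
\end{equation}
By linear programming duality, the right side is the minimum of $\sum_k|c_k|\rho^k$ over the rules $P(0)=\sum_{k=p}^mc_kP(k)$ that are exact for $\deg P<n$. A basic optimal solution is supported on a set of $n$ nodes. On such a set the only exact rule is Lagrange's, whose cost is the sum in \eqref{eq:Lambda}. This proves \eqref{eq:dual}.

\begin{lemma}\label{le:thin}
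We have $W\le28000\,(5000\,n^2)^3\Lambda$.
\end{lemma}

\begin{proof}
Call $k$ the lag of the sample $f(m-k)$. Both $W$ and \eqref{eq:dual} impose one constraint for each lag in $[p,m]$. Discarding lags cannot decrease $W$.

Put $\gamma\doteq|\log\rho|$, and let $k_0$ be an endpoint of $[p,m]$ at which $\rho^k$ is smallest. Write $k=k_0\pm s$ with $s\in[0,o-1]$, and $Q(s)\doteq\rho^{-k_0}P(k)$. The constraints in \eqref{eq:dual} become $|Q(s)|\le e^{\gamma s}$ for $s=0,\dots,o-1$.

\emph{Shortening the range of lags.} Suppose that $\gamma>0$ and $o>6nh$, where $h\doteq\lceil1/\gamma\rceil$. Assume the constraints at $s=0,h,\dots,(n-1)h$. For $s\ge6nh$, Lagrange interpolation and $\gamma h\ge1$ give
\[
|Q(s)|\le e^{\gamma nh}\frac{(2s/h)^{n-1}}{(n-1)!}\le e^{\gamma nh}\,4^n\,e^{s/(2h)}\le e^{3\gamma nh+\gamma s/2}\le e^{\gamma s}.
\]
So the lags with $s\ge6nh$ can be discarded without changing $\Lambda$. The remaining lags form an interval, and we may assume $o\le6nh$ whenever $\gamma>0$.

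If now $o\le5000\,n^2$, Lemma \ref{le:nodes} finishes the proof. Otherwise either $\gamma=0$, or $h\ge2$ and hence $\gamma h\le2$. In both cases $\gamma o\le12n$.

\emph{Thinning the lags.} Put $L\doteq\lfloor(o-1)/(2500\,n^2)\rfloor\ge2$. Keep only the lags divisible by $L$, say $Lp',\dots,L(p'+o'-1)$. Then $n\le o'\le5000\,n^2$. Since $\chi(q)$ divides $\prod_i(q^L-\mu_i^L)$, the sequence $f$ sampled with step $L$ satisfies a recurrence with roots $\mu_i^L$. By Lemma \ref{le:nodes},
\[
W\le W(n,o',p',\rho^L)\le7000\,(5000\,n^2)^3\Lambda',
\]
where $\Lambda'$ is the maximum \eqref{eq:dual} with only the kept lags constrained. It remains to show that $\Lambda'\le4\Lambda$.

Let $S$ be the Taylor polynomial of the exponential of degree $24n$. For $0\le\eta\le12n$ we have $e^\eta/2\le S(\eta)\le e^\eta$, because a Poisson variable of mean $\eta$ exceeds $24n$ with probability at most $1/2$. Let $Q$ satisfy the kept constraints, and put
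\[
U(s)\doteq e^{-\gamma(o-1)}Q(s)\,S\big(\gamma(o-1-s)\big).
\]
Then $\deg U<25n$, and $\frac12|Q|e^{-\gamma s}\le|U|\le|Q|e^{-\gamma s}$ on $[0,o-1]$. On this interval, Markov's inequality gives $\|U'\|_\infty\le\|U\|_\infty/(2L)$. Every point is within distance $L$ of a kept point, where $|U|\le1$. Hence $\|U\|_\infty\le2$ and $|Q(s)|\le4e^{\gamma s}$ on $[0,o-1]$. By \eqref{eq:dual}, $\Lambda'\le4\Lambda$.
\end{proof}

\subsubsection*{Proof of claim 1)}
The lower bound is \eqref{eq:bias}. The upper bound follows from $\delta_p\le W\bar d_0$ and Lemmas \ref{le:nodes} and \ref{le:thin}.

\subsubsection*{Proof of claim 2)}
By observability, the free responses are exactly the sequences $z(m-k)=\rho^{-k}P(k)$ with $P$ real and $\deg P<n$. So $\kappa=\Lambda$ by \eqref{eq:dual}, and \eqref{eq:kappa} gives $\delta_p\le\Lambda\bar d_0$. A maximizer in \eqref{eq:dual}, multiplied by $\bar d_0$, corresponds to some initial state. Once the ball contains that state, \eqref{eq:zero} gives $\delta_p\ge\Lambda\bar d_0$. If $(A,B)$ is reachable, the states reached from the origin in $n$ steps with $|u|\le\bar u$ contain a ball of radius proportional to $\bar u$. This proves the statement on full experiments.

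\subsubsection*{Proof of claim 3)}
The first inequality is in Lemma \ref{le:nodes}. The second follows from claim 2). The third follows from $\mathcal B\le W$ and Lemma \ref{le:up}. \qed

\subsection*{Proof of Corollary \ref{co:thr}}

The quantity minimized in \eqref{eq:w} equals $R^pe^{nI(R)}$ for $R\le1$, and $R^{p-1}e^{nI(R)}$ for $R\ge1$. We also have $b(1)=1$ and
\begin{equation}\label{eq:b}
\frac{R\,b'(R)}{b(R)}=\frac{1-\rho^2}{1+\rho^2-\rho(R+1/R)}\ge\tau\qquad(\rho<R\le1),
\end{equation}
with equality at $R=1$.

Let $\omega<\tau$, so that $c<4$. Then $w_*(1)<1$: this follows from \eqref{eq:gap} if $\omega>1$, and $w_*(1)=\tau^{-n}$ if $\omega=1$. The function $\frac1n\log(|q|^o/w_*(q))$ is non-negative and harmonic outside the unit circle, including at infinity. It is continuous up to the circle and positive at $q=1$. It is therefore positive on the compact set $[1,\infty]$, and $I_0\doteq\inf_{R\ge1}I(R)>0$.

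For $\rho<R<1$, the identity $\xi(1/R)=\xi(R)$ gives $w_*(R)=R^o\,b(R)^n\,w_*(1/R)$. By \eqref{eq:b},
\[
I(R)=I(1/R)+\omega\log R-\log b(R)\ge I_0+(\tau-\omega)\log(1/R).
\]
Hence $p_\star\ge\tau-\omega+I_0/\log(1/\rho)>\tau-\omega$.

Suppose that $p\le(1-\varepsilon)p_\star n$. For $\rho<R<1$ we then have $p\log R+nI(R)\ge\varepsilon nI(R)\ge\varepsilon nI_0$. For $R\ge1$ the minimized quantity is at least $e^{nI_0}$. Thus $\mathcal E\ge e^{\varepsilon nI_0}$, while $m=O(n)$.

Suppose that $p\ge(1+\varepsilon)p_\star n$. Choose $R\in(\rho,1)$, independent of $n$, with $I(R)\le(1+\varepsilon/2)p_\star\log(1/R)$. Then $\mathcal E\le R^{\varepsilon p_\star n/2}$.

Finally, let $\omega>\tau$. Then $c=4$, and \eqref{eq:w} reduces to $w_*(R)=b(R)^n$ for $\rho<R\le1$. Since $b'(1)=\tau<\omega$, some $R\in(\rho,1)$ satisfies $R^\omega<b(R)$. Then $\mathcal E\le(R^\omega/b(R))^n$ for all $p$.

In each case, claim 3) of Theorem \ref{th:main} transfers the estimate from $\mathcal E$ to $\mathcal B$. \qed

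\subsection*{Proof of Theorem \ref{th:amp}}

\subsubsection*{Proof of claim 1)}
Put $f(j)\doteq\bar u\,CA^jB$. In \eqref{eq:bias}, take $\alpha=0$ and let $\beta$ cancel the forced response. This gives $\delta_p\le\sum_{j\ge m}|f(j)|\le\bar z$.

The rational function $F(q)=\sum_jf(j)q^{-j-1}$ has modulus at most $\bar z$ on the unit circle. Let $\mu_i$ be the eigenvalues of $A$. The product $F(q)\prod_i(q-\mu_i)/(1-\bar\mu_iq)$ is holomorphic on the closed unit disc, so its modulus is at most $\bar z$ there. On $|q|=R$, the $i$-th factor has modulus at least $(R-|\mu_i|)/(1-R|\mu_i|)\ge b(R)$. Cauchy's estimate gives $|f(j)|\le\bar zR^{j+1}/b(R)^n$. Summing over $j\ge m$ proves the claim.

\subsubsection*{Proof of claim 2)}
Since $b(1)=1$ and $b'(1)=\tau$, some $R\in(\rho,1)$ satisfies $R^{(1+\varepsilon)\tau}<b(R)$. With this $R$, claim 1) settles the case $o+p\ge(1+\varepsilon)\tau n$.

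Let $o+p\le(1-\varepsilon)\tau n$. We construct a system whose impulse response is close to a delayed pulse. Put
\[
r\doteq\lfloor\varepsilon n/2\rfloor,\qquad D(q)\doteq q^m\Big(\frac{1+q}2\Big)^r .
\]
The coefficients of $D$ are non-negative, sum to $1$, and are supported on $[m,m+r]$. Also $m+r\le(1-\varepsilon/2)\tau n$.

We first show that $Db^{-n}$ is exponentially small on a fixed circle $q=e^{\eta+\ii\vartheta}$ with $0<\eta<\log(1/\rho)$. We have $|b|=1$ on the unit circle, and $qb'/b=\tau$ at $q=1$. So there is $\vartheta_0\in(0,1)$ such that $\log|b(q)|\ge(1-\varepsilon/4)\tau\eta$ whenever $|\vartheta|\le\vartheta_0$ and $\eta\le\vartheta_0$. At these points $|Db^{-n}|\le e^{-\varepsilon\tau\eta n/4}$. For $\vartheta_0\le|\vartheta|\le\pi$, the bound $|b|\ge1$ gives
\[
|Db^{-n}|\le e^{\tau\eta n}\big(\cos(\vartheta_0/2)+\eta\big)^r .
\]
This is also exponentially small in $n$, once $\eta$ is fixed small enough in terms of $\rho$ and $\varepsilon$.

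The only finite pole of $Db^{-n}$ is $\rho$. Let $V$ be its polynomial part at infinity, and let $\|\cdot\|_1$ denote the sum of the moduli of the Taylor coefficients. Cauchy's estimate on $|q|=e^\eta$ shows that $\|V\|_1$ is exponentially small. Since $|b'|\le\tau$ on the unit circle, Parseval's identity and the Cauchy--Schwarz inequality give $\|b^n\|_1\le1+2\tau n$. Hence $e_n\doteq\|b^nV\|_1\to0$.

The real rational function $D-b^nV=b^n(Db^{-n}-V)$ vanishes at infinity. Its only pole is $1/\rho$, of order at most $n$. Its Taylor coefficients $f(j)$ therefore satisfy the recurrence with characteristic polynomial $(q-\rho)^n$. They differ from the coefficients of $D$ by $e_n$ in the $\ell_1$ norm. A companion realization thus gives a system in the class with
\[
CA^jB=\frac{\bar z\,f(j)}{\bar u\,(1+e_n)} .
\]

For $s\in(0,1]$, apply the input $s\bar u$ at times $-r-1,\dots,-1$, and zero at all other times. This produces a zero-input window with
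\[
z(j)=\frac{s\bar z}{1+e_n}\sum_{i=0}^rf(j+i),\qquad|z(j)|\le s\bar z,\qquad z(m)\ge s\bar z\,\frac{1-e_n}{1+e_n}.
\]
With $s=\min\{1,\bar d_0/\bar z\}$, \eqref{eq:zero} gives $\liminf\bar\delta\ge\min\{\bar z,\bar d_0\}$.

If also $p\ge\varepsilon n$, then $p>r$, so $j+r<m$ for all $j<o$. Hence $|z(j)|\le\bar z e_n\le\bar d_0$ for $0\le j<o$ and large $n$. We may then take $s=1$ in \eqref{eq:zero}. Together with $\bar\delta\le\bar z$, this gives $\bar\delta\to\bar z$. \qed

\begin{thebibliography}{99}
\bibitem{LF18} M. Lauricella and L. Fagiano, ``Guaranteed simulation error bounds for linear time invariant systems identified from data,'' arXiv:1809.01061, 2018.
\bibitem{LF20} M. Lauricella and L. Fagiano, ``Set Membership identification of linear systems with guaranteed simulation accuracy,'' \emph{IEEE Trans. Automat. Control}, 2020; arXiv:2001.07628.
\bibitem{TFFS} E. Terzi, L. Fagiano, M. Farina, and R. Scattolini, ``On multi-step prediction models for receding horizon control,'' arXiv:1802.09767, 2018.
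\bibitem{Mak} E. Makai, ``The first main theorem of P. Tur\'an,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 10, 1959.
\bibitem{dB} N. G. de Bruijn, ``On Tur\'an's first main theorem,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 11, 1960.
\bibitem{Hal} G. Hal\'asz, ``On the first and second main theorem in Tur\'an's theory of power sums,'' in \emph{Studies in Pure Mathematics: To the Memory of Paul Tur\'an}, Akad\'emiai Kiad\'o, 1983.
\bibitem{Erd} T. Erd\'elyi, ``Inequalities for exponential sums,'' \emph{Sb. Math.}, vol. 208, pp. 433--464, 2017.
\bibitem{Zha} R. Zhang, ``Optimal extrapolation bounds for sparse Fourier sums,'' arXiv:2607.10501, 2026.
\bibitem{SRW} O. Szehr, D. Reeb, and M. M. Wolf, ``Spectral convergence bounds for classical and quantum Markov processes,'' arXiv:1301.4827, 2013.
\bibitem{BFZ} A. Borichev, K. Fouchet, and R. Zarouf, ``On the Fourier coefficients of powers of a Blaschke factor and strongly annular functions,'' arXiv:2107.00405, 2021.
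\bibitem{ER} P. Erd\H os and A. R\'enyi, ``A probabilistic approach to problems of Diophantine approximation,'' \emph{Illinois J. Math.}, vol. 1, 1957.
\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{Bae} A. Baernstein II, ``Integral means, univalent functions and circular symmetrization,'' \emph{Acta Math.}, vol. 133, 1974.
\bibitem{EZ} H. Ehlich and K. Zeller, ``Schwankung von Polynomen zwischen Gitterpunkten,'' \emph{Math. Z.}, vol. 86, 1964.
\end{thebibliography}

\end{document}
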